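# Decentralized Convex Finite-Sum Optimization with Tight Dependence on the Condition Numbers of Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Chen and Luo (2024) showed that the number of iterations of a decentralized finite-sum method can be governed by the condition number $\kappa$ of the whole objective. We ask whether smaller groups of components, such as those of one node, one rack or one data owner, can all receive the same benefit at once. A group $S$ with condition number $\kappa_S$ must compute in $\Omega(\sqrt{\kappa_S}\log(1/\epsilon))$ iterations in the worst case.

Suppose there are $N$ components and at most $k$ non-nested groups share any one of them. For $k\le2$, we give a method that meets this bound for all groups simultaneously, up to logarithmic factors. For $k\ge3$, we prove that this is impossible, and that the optimal worst-case overhead is
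$$\tilde\Theta\Big(\min\big\{\kappa/\kappa_S,\;N^{k/(2k-1)}\big\}^{1/2-1/k}\Big).$$
The overhead reaches $N^{1/10}$ for three overlapping groups and $N^{1/4}$ when all subsets are groups. We also determine all attainable trade-off exponents among $k$ competing hierarchies.

## 1. Introduction

Consider a network of $m$ nodes that solves
$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n f_{i,j}(x),\tag{1}$$
where node $i$ stores the smooth convex components $f_{i,1},\dots,f_{i,n}$ and $f$ is $\mu$-strongly convex.

The first optimal methods for (1) were analyzed through local condition numbers (Scaman et al., 2017; Hendrikx et al., 2021). A sum can be much smoother than its terms suggest, because the terms may curve in different directions. Ye et al. (2023) exploited this for full gradients. Liu et al. (2024) did so for stochastic gradients with CESAR, which takes $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ iterations for the global condition number $\kappa$. They also observed that CESAR saves energy by letting nodes skip computation in some iterations.

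Their assumptions give smoothness constants to three kinds of partial sums: a component, a node and the whole network. The first and last enter their bounds, but the constant of a node does not. This suggests a question about partial sums in general:

> Can every group of components be idle in all but about $\sqrt{\kappa_S}\log(1/\epsilon)$ iterations, where $\kappa_S$ is determined by the smoothness of that group's own sum?

The groups of interest need not be nested. A component may belong to a rack, a data owner and a storage volume, each of which must be woken to evaluate it. Likewise, a pairwise or triplet loss needs the two or three nodes that hold its examples.

In this paper, we show that the answer is yes when groups overlap two at a time and no from three onward. The reason is a conservation law. Take $k$ partitions, each with $s$ groups of condition number $\kappa/s$. Compared with working in all $\sqrt\kappa\log(1/\epsilon)$ iterations, one partition can save a factor of $\sqrt s$. We prove that the *product* of all $k$ savings can be forced to be at most of order $s$, and that every division of this total is attainable up to logarithmic factors. Two partitions can therefore both receive their full saving, while three cannot.

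## 2. Preliminaries and Related Work

### 2.1. Preliminaries

Let $V=[m]\times[n]$ and $N=mn$. For $e=(i,j)$ put $\phi_e=f_{i,j}/N$, and for $S\subseteq V$ put
$$\phi_S=\sum_{e\in S}\phi_e,\qquad D_S(y,x)=\phi_S(y)-\phi_S(x)-\langle\nabla\phi_S(x),y-x\rangle .$$
Thus $f=\phi_V$. We call $\phi_S$ $\Lambda$-smooth if $D_S(y,x)\le\frac\Lambda2\|y-x\|^2$ for all $x,y$.

**Assumption 2.1.** Every $\phi_e$ is convex and differentiable, and $f$ is $\mu$-strongly convex with minimizer $x^*$.

The quantity $D_S$ is nonnegative and additive in $S$. So if $\phi_S$ is $\Lambda$-smooth, then so is $\phi_A$ for every $A\subseteq S$. By Nesterov (2018, Theorem 2.1.5), this gives
$$\|\nabla\phi_A(x)-\nabla\phi_A(y)\|^2\le2\Lambda D_A(y,x)\qquad\text{for all }A\subseteq S.\tag{2}$$

**Assumption 2.2.** We are given a family $\mathcal G$ of nonempty subsets of $V$, called *groups*, that contains $V$ and all singletons. Each $\phi_S$ with $S\in\mathcal G$ is $L_S$-smooth for a known $L_S$.

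We raise any constant below $\mu$ to $\mu$. By the preceding observation, we may also assume $L_S\le L_{S'}$ whenever $S\subseteq S'$. Write
$$L=L_V,\quad \ell_e=L_{\{e\}},\quad \kappa=L/\mu,\quad\kappa_S=L_S/\mu,\quad\kappa_e=\ell_e/\mu,\quad J=1+\lceil\log_2\kappa\rceil .$$

**Definition 2.3.** The *overlap* of a family is the largest number of its groups that share a component and are pairwise incomparable under inclusion. A *hierarchy* is a family of overlap one.

A union of $k$ hierarchies has overlap at most $k$. The same holds if each loss term involves $k$ nodes and each node's group consists of the terms that involve it. Adding $V$ and the singletons does not increase the overlap.

In each iteration, a method chooses a batch $B\subseteq V$ and queries gradients of the components in $B$, at points fixed before that iteration's answers arrive. The *activity* $R_S$ is the number of iterations whose batch meets $S$.

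An *$\epsilon$-solution* satisfies $\mathbb E\|x-x^*\|^2\le\epsilon\|x_0-x^*\|^2$, where $0<\epsilon\le1/4$. Tildes hide powers of $\log\kappa$ and $\log N$.

**Remark 2.4.** Let $\kappa\ge m$, $x=(x_1,\dots,x_n)\in(\mathbb R^2)^n$ and $\phi_{(i,j)}(x)=\frac1{2m}x_j^\top\mathrm{diag}(L,\mu)x_j$. A whole node has condition number $\kappa/m$, the same as each of its components. CESAR samples components independently with probability $m^{-1/2}$. Once $n\ge\sqrt m$, each node therefore works in a constant fraction of the iterations, which is about $\sqrt m$ times our target.

### 2.2. Related Work

The closest results treat the two extreme kinds of group. Liu et al. (2024) attain the optimal number of iterations, which is $R_V$. Jin et al. (2022) use $\tilde{\mathcal O}(\sum_e\sqrt{\kappa_e}\log(1/\epsilon))$ sequential queries, which bounds the total activity of the singletons.

Gradient sliding (Lan & Ouyang, 2022) separates the query counts of two disjoint summands. Qian et al. (2021) analyze acceleration under a given sampling distribution. Jin et al. (2025) trade full-gradient queries against component queries, and Mohri et al. (2026) attach a price to each component. Nabli & Oyallon (2023) count total link activations, while Tyurin (2026) studies bandwidth limits in stochastic nonconvex optimization. We know of no earlier bounds in terms of the condition numbers of overlapping groups.

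**Table 1.** Expected activity of a group $S$, omitting logarithmic factors. The first three rows take all $\kappa_e$ equal.

| Method | Activity |
|---|---|
| Mudag (Ye et al., 2023) | $\sqrt\kappa$ |
| Jin et al. (2022) | $\lvert S\rvert\sqrt{\kappa_e}$ |
| CESAR (Liu et al., 2024) | $\min\{\sqrt\kappa,\lvert S\rvert\sqrt{\kappa_e}\}$ |
| Theorem 3.4, overlap at most 2 | $\sqrt{\kappa_S}$ |
| Theorem 3.5, overlap $k\ge3$; matched by Theorem 4.4 | $\sqrt{\kappa_S}\min\{\kappa/\kappa_S,N^{k/(2k-1)}\}^{1/2-1/k}$ |

## 3. The Algorithm and Main Results

### 3.1. The Algorithm

Like CESAR, we include a component with probability proportional to its smoothness:
$$q_e(\lambda)=\min\{1,\ell_e/\lambda\},\qquad 0<\lambda\le L .$$
We couple these choices so that entire groups are left out together. Fix families $\mathcal G_1,\dots,\mathcal G_H\subseteq\mathcal G$ with overlaps at most $k_1,\dots,k_H$, and exponents satisfying
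$$0\le\theta_h\le\tfrac12,\qquad\sum_hk_h\theta_h\le1.\tag{3}$$

**Algorithm 1** Gate$(\lambda)$

1. For each $h$, each integer $j\ge1$, and each inclusion-maximal member $S$ of $\{S\in\mathcal G_h:L_S\le2^{-j}\lambda\}$, create a *gate* of level $j$ that covers $S$.
2. Open the gates independently, using probability $2^{-\theta_h}$ for those from family $h$. Let $p_e$ be the probability that all gates covering $e$ are open.
3. If all gates covering $e$ are open, put $e$ in the batch with probability $q_e(\lambda)/p_e$, independently across components.

Algorithm 2 uses small batches often and large batches rarely. Let $r(t)$ be the largest integer such that $2^{r(t)}$ divides $t$, and put $t^-=t-2^{r(t)}$.

**Algorithm 2** Gated optimistic variance reduction (GATOR), one epoch

1. Set $M=8\sqrt{J\kappa}$ and $T=2^K$, where $K$ is the least positive integer with $2^K\ge4(K+1)M$.
2. Set $z_0=x_0$ and $g_{-1}=g_0=\nabla f(x_0)$.
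3. For $t=1,\dots,T$, put $r=r(t)$ and $\lambda=4^{-r}L$, draw a fresh batch $B_t$ with parameter $\lambda$, and set
$$z_t=\frac1{r+1}\Big(\sum_{j=0}^rz_{t-2^j}-\frac{2g_{t-1}-g_{t-2}}{\mu M}\Big),\qquad x_t=\frac{z_t+M\sum_{j=0}^rx_{t-2^j}}{1+(r+1)M},$$
$$g_t=g_{t^-}+\sum_{e\in B_t}\frac{\nabla\phi_e(x_t)-\nabla\phi_e(x_{t^-})}{q_e(\lambda)} .$$
4. Return $\bar x=\frac1T\sum_{t=1}^Tx_t$.

On a network of diameter $\Delta$, the nodes share a random seed and keep identical iterates. Each iteration needs one global sum, which a breadth-first spanning tree computes exactly in $2\Delta$ communication rounds.

Several ingredients come from earlier work. Nested estimators are due to Zhou et al. (2018), and a binary-tree version appears in Asi et al. (2021). Acceleration through optimism and averaging follows Cutkosky (2019). Pulling toward earlier iterates extends the negative momentum of Allen-Zhu (2017), with a telescoping argument of the kind used by Zames & Falb (1968). Products of independent weights, and their variance decomposition, appear in the bootstrap of Owen & Eckles (2012).

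### 3.2. The Complexity Analysis

#### 3.2.1. Activity per Iteration

Call a random batch $B$ *$\lambda$-accurate* if $\mathbb P(e\in B)=q_e(\lambda)$ for all $e$ and, for all $x,y$,
$$\operatorname{Var}\Big(\sum_{e\in B}\frac{\nabla\phi_e(x)-\nabla\phi_e(y)}{q_e(\lambda)}\Big)\le4J\lambda D_V(y,x).$$
Here $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

**Lemma 3.1.** *Under (3), Algorithm 1 is well defined and its batch is $\lambda$-accurate. It meets each $S\in\mathcal G_h$ with probability at most $2(L_S/\lambda)^{\theta_h}$.*

When $L_S/\lambda$ is very small, a preprocessing step gives a better bound.

**Lemma 3.2.** *Let $\mathcal G$ have overlap at most $k$, where $k\ge2$, and put $s=N^{k/(2k-1)}$. There is a $\lambda$-accurate batch that meets each $S\in\mathcal G$ with probability at most*
$$5J\sqrt{L_S/\lambda}\,\min\{\lambda/L_S,\,s\}^{1/2-1/k}.$$

#### 3.2.2. Convergence Analysis

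**Theorem 3.3.** *If every batch is $\lambda$-accurate for its parameter $\lambda$, then Algorithm 2 satisfies*
$$\mathbb Ef(\bar x)-f(x^*)\le\tfrac12\big(f(x_0)-f(x^*)\big).$$

Consequently, $\lceil\log_2(\kappa/\epsilon)\rceil$ epochs produce an $\epsilon$-solution.

#### 3.2.3. Upper Complexity Bounds

**Theorem 3.4.** *Under Assumptions 2.1–2.2 and condition (3), GATOR with Algorithm 1 finds an $\epsilon$-solution in $\tilde{\mathcal O}(\sqrt\kappa\log(1/\epsilon))$ iterations. For every $h$ and $S\in\mathcal G_h$,*
$$\mathbb ER_S=\tilde{\mathcal O}\big(\kappa^{1/2-\theta_h}\kappa_S^{\theta_h}\log(1/\epsilon)\big).$$
*Each component $e$ is queried $\tilde{\mathcal O}(\sqrt{\kappa_e}\log(1/\epsilon))$ times in expectation. In particular, if $\mathcal G$ has overlap at most two, then all groups can simultaneously attain $\mathbb ER_S=\tilde{\mathcal O}(\sqrt{\kappa_S}\log(1/\epsilon))$.*

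**Theorem 3.5.** *Under Assumptions 2.1–2.2, let $\mathcal G$ have overlap at most $k$, where $k\ge2$. With the batches of Lemma 3.2, GATOR has the same iteration and component bounds, and every group satisfies*
$$\mathbb ER_S=\tilde{\mathcal O}\Big(\sqrt{\kappa_S}\,\min\big\{\kappa/\kappa_S,\,N^{k/(2k-1)}\big\}^{1/2-1/k}\log(1/\epsilon)\Big).$$
*The hidden factors do not depend on $k$.*

For the three kinds of partial sums in Liu et al. (2024), the coupling costs only logarithmic factors in their complexity measures. In their notation, $f_{i,j}$ is $L_{i,j}$-smooth and $\frac1n\sum_jf_{i,j}$ is $L_i$-smooth. Also, $\bar\kappa=\sum_{i,j}L_{i,j}/(mn\mu)$ and $\bar\kappa_{\max}=\max_i\sum_jL_{i,j}/(n\mu)$. Computation time is the sum, over iterations, of the largest number of queries at one node.

**Corollary 3.6.** *Use the hierarchy of components, nodes and $V$, with $\theta=1/2$. Up to a factor $\tilde{\mathcal O}(\log(1/\epsilon))$, the following upper bounds hold in expectation:*

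- *node $i$ computes in $1+\sqrt{L_i/(m\mu)}$ iterations;*
- *the computation time is $n+\sqrt{n\bar\kappa_{\max}/m}+\sqrt\kappa$;*
- *the number of gradient queries is $mn+\sqrt{mn\bar\kappa}$;*
- *the number of communication rounds is $\Delta\sqrt\kappa$.*

## 4. The Lower Bounds and Discussion

Following Hendrikx et al. (2021) and Liu et al. (2024), we state lower bounds on $\ell_2$ for *span methods*. Such a method starts at zero, and its query points and output lie in the span of the gradients from earlier iterations. It may be adaptive and randomized, and communication is free. Appendix C.5 removes the span restriction for methods with bounded query count and query norm.

The first result justifies $\sqrt{\kappa_S}$ as the benchmark.

**Proposition 4.1.** *Let $(L_S)_{S\subseteq V}$ be the smallest smoothness constants of the partial sums of some convex finite sum, and let $0<\mu\le L_V/4$. For each $S$, there is a $\mu$-strongly convex instance obeying all these bounds on which every span method that finds an $\epsilon$-solution has*
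$$\mathbb ER_S\ge\tfrac18\sqrt{L_S/\mu}\,\ln(1/\epsilon).$$

A *$(k,s)$-instance* has $k$ partitions of $V$ into $s$ groups each, with $\kappa_S=\kappa/s$ for all these groups. Let $\bar R_h$ be the average of $\mathbb ER_S$ over partition $h$. Below, $k,s\ge2$ are integers, $\kappa\ge s$, and each bound applies to every span method that finds an $\epsilon$-solution.

**Theorem 4.2.** *There is a $(k,s)$-instance with $N=s^k$ on which*
$$\prod_{h=1}^k\bar R_h\ge\frac1s\Big(\frac{\sqrt{\kappa-1}}4\ln\frac1\epsilon\Big)^k.$$

**Corollary 4.3.** *Fix $\theta_1,\dots,\theta_k\ge0$. Span methods can attain*
$$\mathbb ER_S=\tilde{\mathcal O}\big(\kappa^{1/2-\theta_h}\kappa_S^{\theta_h}\log(1/\epsilon)\big)\qquad(S\in\mathcal G_h,\ h\in[k])$$
*for every choice of hierarchies $\mathcal G_1,\dots,\mathcal G_k$ if and only if $\max_h\theta_h\le1/2$ and $\sum_h\theta_h\le1$.*

The same obstruction occurs with far fewer components.

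**Theorem 4.4.** *There is a $(k,s)$-instance with $N\le s^{2-1/k}$ on which*
$$\frac1k\sum_{h=1}^k\bar R_h\ge\frac{s^{1/2-1/k}}{8k\log_2(9ks)}\sqrt{\frac{\kappa-1}s}\,\ln\frac1\epsilon .$$

This matches Theorem 3.5. Given $N$, $\kappa$, $k$ and a group condition number $\kappa_0$, take $s=\lfloor\min\{\kappa/\kappa_0,N^{k/(2k-1)}\}\rfloor$. If $s=1$, Proposition 4.1 suffices. Otherwise, apply Theorem 4.4 with global condition number $s\kappa_0$ and $\min\{k,1+\lceil\log_2s\rceil\}$ partitions, and pad with zero components. Capping the number of partitions loses at most a factor two in the power of $s$.

In terms of $N$ alone, the optimal worst-case overhead is therefore
$$\tilde\Theta\big(N^{(k-2)/(4k-2)}\big).$$
For losses shared among $m$ nodes, Theorems 3.4 and 4.2 also separate pairs from triplets. Pairwise losses incur only logarithmic overhead in node activity, whereas triplet losses can force an overhead of $\Omega(m^{1/6})$.

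At the threshold $k=2$, a logarithmic loss is unavoidable.

**Theorem 4.5.** *If $s$ is a power of four, there is a $(2,s)$-instance with $N=s^2$ on which*
$$\sqrt{\bar R_1\bar R_2}\ge\frac{\log_4s}{16}\sqrt{\frac{\kappa-1}s}\,\ln\frac1\epsilon .$$

## 5. Conclusion

Every group can work at the rate set by its own condition number, up to logarithmic factors, when the overlap is at most two. For larger overlap, we have determined the polynomial price. Our bounds are tight in the worst case over families of groups, and a particular family may allow more. The exact logarithmic factors and an implementation with inexact gossip remain open. We have not evaluated the method experimentally.

## Appendix Outlines

Appendix A analyzes the batches. Appendix B proves convergence and the upper bounds. Appendix C proves the lower bounds.

## A. The Proofs in Section 3.2.1

Fix $x,y$, and abbreviate $\delta_A=\nabla\phi_A(x)-\nabla\phi_A(y)$ and $D_A=D_A(y,x)$.

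### A.1. The Proof of Lemma 3.1

*Marginals.* The level-$j$ gates of family $h$ have pairwise incomparable sets, so at most $k_h$ of them cover a given $e$. By (3), all level-$j$ gates covering $e$ are open with probability at least $1/2$. Such a gate exists only if $\ell_e\le2^{-j}\lambda$. Hence $p_e\ge q_e$, step 3 is valid, and $\mathbb P(e\in B)=q_e$. Since $\ell_e\ge\mu$, there are at most $J-1$ levels.

*Activity.* Let $S\in\mathcal G_h$. For each integer $1\le j\le\log_2(\lambda/L_S)$, some level-$j$ gate of family $h$ covers all of $S$. The batch meets $S$ only if all these gates are open. This has probability at most $2(L_S/\lambda)^{\theta_h}$.

*Variance.* We prove that, for every $U\subseteq V$,
$$\operatorname{Var}X\le2J\lambda D_U,\qquad X=\sum_{e\in B\cap U}\delta_e/q_e.\tag{4}$$
Given the gates, the choices in step 3 are independent, and a component with $q_e=1$ is always chosen. Thus (2) gives
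$$\mathbb E\operatorname{Var}(X\mid\text{gates})\le\sum_{e\in U:\,q_e<1}\|\delta_e\|^2/q_e\le2\lambda D_U .$$

For a gate $\gamma$ with opening probability $p_\gamma$, put $\zeta_\gamma=\mathbf 1[\gamma\text{ open}]/p_\gamma-1$. These variables are independent and centered, with variances $v_\gamma=1/p_\gamma-1$. For a set $\Gamma$ of gates, let $U_\Gamma$ be the set of components of $U$ covered by all of them. Then
$$\mathbb E[X\mid\text{gates}]=\sum_{e\in U}\delta_e\prod_{\gamma\text{ covers }e}(1+\zeta_\gamma)=\sum_\Gamma\delta_{U_\Gamma}\prod_{\gamma\in\Gamma}\zeta_\gamma .$$
The terms in the last sum are orthogonal. If $j(\Gamma)$ is the largest level in $\Gamma\neq\emptyset$, then $U_\Gamma$ lies in a group with constant at most $2^{-j(\Gamma)}\lambda$. By (2),
$$\operatorname{Var}\mathbb E[X\mid\text{gates}]\le2\lambda\sum_{e\in U}D_e\sum_{\Gamma\ne\emptyset:\,e\in U_\Gamma}2^{-j(\Gamma)}\prod_{\gamma\in\Gamma}v_\gamma .$$
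Fix $e$ and $j$, and consider the gates that cover $e$ and have level at most $j$. Summing $\prod v_\gamma$ over all subsets of these gates gives $\prod p_\gamma^{-1}\le2^j$. Each value of $j(\Gamma)$ therefore contributes at most one to the inner sum. The right side is at most $2(J-1)\lambda D_U$, which proves (4). ∎

### A.2. The Proof of Lemma 3.2

We use a greedy decomposition similar to those used for sketching subadditive functions (Badanidiyuru et al., 2012). Put $b=N/s=s^{1-1/k}$. For $u\in\{\mu,2\mu,\dots,2^{J-1}\mu\}$, let $V_u=\{e:u/2<\ell_e\le u\}$.

Start with $U_u=\emptyset$. While some group $S$ contains more than $bL_S/u$ elements of $V_u\setminus U_u$, add these elements to $U_u$. The constants of the groups used sum to at most $Nu/b=su$, so $\phi_{U_u}$ is $su$-smooth. For $W=V\setminus\bigcup_uU_u$, the stopping rule gives
$$\sum_{e\in S\cap W}\ell_e\le JbL_S\qquad(S\in\mathcal G).\tag{5}$$

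Use Algorithm 1 with the single family $\mathcal G$ and $\theta=1/k$. Form the batch from the following independent parts:

- On $W$, take $\mathrm{Gate}(\lambda)\cap W$.
- On $U_u$, put $\lambda_u=\min\{\lambda,su\}$ and $\rho_u=\lambda_u/\lambda$. With probability $\rho_u$ take $\mathrm{Gate}(\lambda_u)\cap U_u$, and otherwise take nothing.

If $\rho_u<1$ and $e\in U_u$, then $\ell_e\le\lambda_u$, so its marginal is $\rho_u\ell_e/\lambda_u=q_e(\lambda)$. The other marginals are immediate.

By (4) and (2), the part on $U_u$ has variance at most
$$\rho_u^{-1}\,2J\lambda_uD_{U_u}+(\rho_u^{-1}-1)\|\delta_{U_u}\|^2\le2(J+1)\lambda D_{U_u}.$$
Here the second term vanishes unless $\lambda_u=su$. Adding the variances of all parts proves $\lambda$-accuracy.

Now fix $S$ and write $\omega=L_S/\lambda$. By Lemma 3.1 and (5), the part on $W$ meets $S$ with probability at most $\min\{2\omega^{1/k},Jb\omega\}$.

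If $S$ meets $U_u$, then $u<2L_S$, so $\rho_u\le\min\{1,2s\omega\}$. That part meets $S$ with probability at most
$$2\rho_u(L_S/\lambda_u)^{1/k}=2\omega^{1/k}\rho_u^{1-1/k}\le\min\{2\omega^{1/k},4b\omega\}.$$
The total is at most $5J\min\{\omega^{1/k},b\omega\}$. Use the first term when $\omega\ge1/s$. When $\omega\le1/s$, use $b\omega\le s^{1/2-1/k}\sqrt\omega$. ∎

## B. The Proofs in Sections 3.2.2 and 3.2.3

### B.1. The Proof of Theorem 3.3

Let $F_t=f(x_t)-f(x^*)$ and $\tilde g_t=2g_{t-1}-g_{t-2}$. Define
$$\mathcal D=\sum_{t=1}^T\sum_{j=0}^{r(t)}\mathbb ED_V(x_{t-2^j},x_t),\qquad\mathcal Q=\mathbb E\|z_T-x^*\|^2+\sum_{t=1}^T\sum_{j=0}^{r(t)}\mathbb E\|z_t-z_{t-2^j}\|^2 .$$

*Step 1: two telescoping sums.* The update gives $z_t-x_t=M\sum_{j\le r(t)}(x_t-x_{t-2^j})$. By convexity,
$$\langle\nabla f(x_t),z_t-x^*\rangle\ge F_t+M\sum_{j\le r(t)}\big(F_t-F_{t-2^j}+D_V(x_{t-2^j},x_t)\big).$$
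For each $j\in\{0,\dots,K\}$, the differences telescope over the multiples of $2^j$. Hence
$$\mathbb E\sum_t\langle\nabla f(x_t),z_t-x^*\rangle\ge\sum_t\mathbb EF_t-(K+1)MF_0+M\mathcal D.\tag{6}$$

Similarly, $\tilde g_t=\mu M\sum_{j\le r(t)}(z_{t-2^j}-z_t)$. Apply
$$2\langle z'-z,z-x^*\rangle=\|z'-x^*\|^2-\|z-x^*\|^2-\|z'-z\|^2,$$
telescope, and use $\frac\mu2\|z_0-x^*\|^2\le F_0$. This yields
$$\mathbb E\sum_t\langle\tilde g_t,z_t-x^*\rangle\le(K+1)MF_0-\frac{\mu M}2\mathcal Q.\tag{7}$$

*Step 2: the sampling errors.* Put $\xi_t=g_t-g_{t^-}-\nabla f(x_t)+\nabla f(x_{t^-})$. Both $x_t$ and $z_t$ are determined by the batches before $B_t$, so the $\xi_t$ are martingale differences. Accuracy of the batches gives
$$\sum_t4^{r(t)}\mathbb E\|\xi_t\|^2\le4JL\mathcal D.\tag{8}$$
Let $I_a=\{a,\dots,a+2^{r(a)}-1\}\cap[T]$. The map $t\mapsto t^-$ clears the lowest nonzero binary digit. Thus $a\ge1$ occurs in the sequence $t,t^-,(t^-)^-,\dots$ exactly when $t\in I_a$, and
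$$\eta_t\triangleq g_t-\nabla f(x_t)=\sum_{a:\,t\in I_a}\xi_a .$$

*Step 3: the prediction error.* Let $d_t=g_t-g_{t-1}$, so that $d_0=0$ and $g_t-\tilde g_t=d_t-d_{t-1}$.

Each $I_a$ is an interval, so $\xi_a$ occurs in at most two of the differences $\eta_t-\eta_{t-1}$. Orthogonality and (8) give $\sum_t\mathbb E\|\eta_t-\eta_{t-1}\|^2\le8JL\mathcal D$. By (2), $\sum_t\mathbb E\|\nabla f(x_t)-\nabla f(x_{t-1})\|^2\le2L\mathcal D$. Therefore $\sum_t\mathbb E\|d_t\|^2\le25JL\mathcal D$.

Summation by parts and Cauchy–Schwarz give
$$\mathbb E\sum_t\langle g_t-\tilde g_t,z_t-x^*\rangle=\mathbb E\Big[\langle d_T,z_T-x^*\rangle+\sum_{t<T}\langle d_t,z_t-z_{t+1}\rangle\Big]\le5\sqrt{JL\mathcal D\mathcal Q}.\tag{9}$$

*Step 4: reuse of the sampling errors.* Since $\mathbb E\langle\xi_a,z_a-x^*\rangle=0$,
$$\mathbb E\sum_t\langle\eta_t,z_t-x^*\rangle=\sum_a\mathbb E\langle\xi_a,w_a\rangle,$$
where
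$$w_a=\sum_{t\in I_a}(z_t-z_a)=\sum_{t\in I_a\setminus\{a\}}2^{r(t)}(z_t-z_{t^-}).$$
The last identity follows by telescoping each difference along $t,t^-,\dots,a$.

Write $r=r(a)$. For $j<r$, at most $2^{r-j-1}$ indices $t\in I_a$ have $r(t)=j$. Let $Q_{a,j}$ be the sum of $\|z_t-z_{t^-}\|^2$ over those indices. Put $c_i=2^{-(i+1)/2}$, so that $\sum_{i\ge1}c_i<2$. Two applications of Cauchy–Schwarz give
$$4^{-r}\|w_a\|^2\le\Big(\sum_{j<r}c_{r-j}\sqrt{Q_{a,j}}\Big)^2\le2\sum_{j<r}c_{r-j}Q_{a,j}.$$
Intervals $I_a$ with the same $r(a)$ are disjoint. Summing over $a$ therefore gives $\sum_a4^{-r(a)}\mathbb E\|w_a\|^2\le4\mathcal Q$. Together with (8),
$$\Big|\mathbb E\sum_t\langle\eta_t,z_t-x^*\rangle\Big|\le4\sqrt{JL\mathcal D\mathcal Q}.\tag{10}$$

*Step 5: conclusion.* Since $\nabla f(x_t)=\tilde g_t+(g_t-\tilde g_t)-\eta_t$, inequalities (6), (7), (9) and (10) imply
$$\sum_t\mathbb EF_t\le2(K+1)MF_0-M\mathcal D-\frac{\mu M}2\mathcal Q+9\sqrt{JL\mathcal D\mathcal Q}.$$
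The last three terms have a nonpositive sum, because
$$M\mathcal D+\frac{\mu M}2\mathcal Q\ge M\sqrt{2\mu\mathcal D\mathcal Q}=8\sqrt{2JL\mathcal D\mathcal Q}.$$
Divide by $T\ge4(K+1)M$ and use convexity of $f$. ∎

### B.2. The Proofs of Theorems 3.4 and 3.5

We have $K=\mathcal O(J)$ and $T=\mathcal O(J^{3/2}\sqrt\kappa)$. For each $r<K$, exactly $T2^{-r-1}$ iterations of an epoch use $\lambda=4^{-r}L$. The initial gradient and iteration $T$ contribute two more batches.

Suppose the batch with parameter $4^{-r}L$ meets $S$ with probability at most $2^rP_S$ for every $r$. The expected activity of $S$ per epoch is then at most $2+KTP_S/2$. We may take

- $P_S=2(\kappa_S/\kappa)^{\theta_h}$ in Lemma 3.1, since $\theta_h\le1/2$;
- $P_S=5J\sqrt{\kappa_S/\kappa}\min\{\kappa/\kappa_S,s\}^{1/2-1/k}$ in Lemma 3.2, since $\lambda\le L$;
- $P_{\{e\}}=\sqrt{\kappa_e/\kappa}$ in both cases, since $q_e(\lambda)\le\sqrt{\ell_e/\lambda}$.

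Multiplying by $\lceil\log_2(\kappa/\epsilon)\rceil$ proves both theorems. ∎

### B.3. The Proof of Corollary 3.6

Node $i$ has $\kappa_S\le1+L_i/(m\mu)$, and $\kappa_{(i,j)}\le1+L_{i,j}/(N\mu)$. Theorem 3.4 and Cauchy–Schwarz give every claim except the computation time.

The gates whose set is an entire node are all open with probability at least $\sqrt{q_e}$, for each component $e$ on that node. Condition on all these node gates. The components are then sampled independently, with probabilities at most $\sqrt{q_e}$. If $Y_i$ is the batch size at node $i$, Jensen's inequality gives
$$\mathbb E\max_iY_i\le\ln\sum_i\mathbb E\exp(Y_i)\le\ln m+2\max_i\sum_j\sqrt{\ell_{(i,j)}/\lambda}.$$
Sum over iterations as in Appendix B.2, and use $\sum_j\sqrt{\kappa_{(i,j)}}\le n+\sqrt{n\bar\kappa_{\max}/m}$. ∎

## C. The Proofs in Section 4

We place copies of Nesterov's quadratic on orthogonal blocks, as in Agarwal & Bottou (2015) and Hendrikx et al. (2021). Each theorem then comes from a different assignment of the copies to components. For $a\in\mathbb R^V$, write $a(S)=\sum_{e\in S}a_e$.

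**Lemma C.1.** *Let $\sigma$ be a probability vector on $V$. For each $c$ in a finite index set, let $w_c>0$ and let $a^c\in\mathbb R_{\ge0}^V$ be a load vector with nonempty support $A_c$. There is an instance satisfying Assumption 2.1 in which every $\phi_S$ is $(\mu\sigma(S)+\max_ca^c(S))$-smooth, and every span method that finds an $\epsilon$-solution has*
$$\sum_cw_c\,\mathbb ER_{A_c}\ge\frac14\ln\frac1\epsilon\,\sum_cw_c\sqrt{a^c(V)/\mu}.\tag{11}$$

*Proof.* Use one block $x^c\in\ell_2$ for each $c$. With constants $x^c_0=\beta_c$ to be chosen, set
$$\phi_e(x)=\frac{\mu\sigma_e}2\|x\|^2+\sum_c\frac{a_e^c}8\sum_{i\ge0}(x^c_i-x^c_{i+1})^2 .$$
The function $\frac18\sum_i(x_i^c-x_{i+1}^c)^2$ is convex and $1$-smooth. Orthogonality of the blocks gives the smoothness claim.

The optimality equations show that block $c$ of $x^*$ is $(\beta_c\exp(-\tau_ci))_{i\ge1}$, where $\tau_c>0$ and $\cosh\tau_c=1+2\mu/a^c(V)$. In particular, $\tau_c\le2\sqrt{\mu/a^c(V)}$. Put $Z=\sum_cw_c/\tau_c$, and choose $\beta_c$ so that this block has squared norm $\pi_c=w_c/(\tau_cZ)$. Then $\|x^*\|=1$.

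An iteration extends the support in block $c$ by at most one coordinate, and only if its batch meets $A_c$. The output is therefore supported on the first $R_{A_c}$ coordinates of that block. By Jensen's inequality,
$$\epsilon\ge\mathbb E\sum_c\pi_c\exp(-2\tau_cR_{A_c})\ge\exp\Big(-\frac2Z\sum_cw_c\,\mathbb ER_{A_c}\Big).\tag{12}$$
Taking logarithms proves (11). ∎

### C.1. The Proof of Proposition 4.1

We may assume $L_S>0$. Since $L_S$ is the smallest valid constant, there are $x\ne y$ with $D_S(y,x)\ge L_S\|y-x\|^2/4$. Put $a^S_e=D_e(y,x)/\|y-x\|^2$ on $S$, and zero elsewhere. Then $a^S(V)\ge L_S/4$, and $a^S(S')\le L_{S'}/2$ for all $S'$.

Define $a^V$ in the same way and take $\sigma=a^V/a^V(V)$. Then $\mu\sigma(S')\le2\mu L_{S'}/L_V\le L_{S'}/2$. Apply Lemma C.1 with the single load vector $a^S$. ∎

In the next three proofs, $\sigma$ is uniform and $a^c=\frac{L-\mu}s\mathbf 1_{A_c}$. Every group in the partitions has $N/s$ components, and each $A_c$ meets each such group at most once. Thus these groups are $(L/s)$-smooth and $f$ is $L$-smooth, as required.

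### C.2. The Proofs of Theorem 4.2 and Corollary 4.3

Take $V=\mathbb Z_s^k$, and let partition $h$ classify components by their $h$-th coordinate. Let the $A_c$ be the $s^{k-1}$ cosets of $\{(i,\dots,i):i\in\mathbb Z_s\}$, with $w_c=s^{1-k}$.

Suppose the batch at iteration $t$ meets a fraction $\alpha_{h,t}$ of the groups in partition $h$. It has at most $s^k\prod_h\alpha_{h,t}$ components. The fraction of cosets it meets is therefore at most
$$\min\Big\{1,\,s\prod_h\alpha_{h,t}\Big\}\le s^{1/k}\prod_h\alpha_{h,t}^{1/k}.$$
Lemma C.1 and Hölder's inequality give
$$\frac{\sqrt{\kappa-1}}4\ln\frac1\epsilon\le s^{1/k}\,\mathbb E\sum_t\prod_h\alpha_{h,t}^{1/k}\le s^{1/k}\prod_h\bar R_h^{1/k}.$$
This proves the theorem.

For the corollary, sufficiency is Theorem 3.4. Taking $\kappa=s\to\infty$ above forces $\sum_h\theta_h\le1$. Proposition 4.1, applied to the constants of Remark 2.4 with $n=1$ and $\kappa=m\to\infty$, forces $\theta_h\le1/2$. ∎

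### C.3. The Proof of Theorem 4.4

Let $b=\lfloor s^{1-1/k}\rfloor$, $V=[b]\times[s]$, $A_c=\{c\}\times[s]$ and $w_c=1$. For each $c$ and $h$, independently choose a uniform bijection from $A_c$ to the $s$ groups of partition $h$. Put $C=\log_2(9ks)$.

We claim that, with positive probability, every batch meeting $u$ of these $ks$ groups meets at most $Cu$ of the sets $A_c$. This is immediate for $u>b$.

Fix a collection of $u$ groups, where $1\le u\le b$. Let $X_c$ indicate that some component of $A_c$ has all its $k$ groups in the collection. The $X_c$ are independent, and
$$\sum_c\mathbb EX_c\le bs(u/s)^k\le u\,b^k/s^{k-1}\le u .$$
Hence $\mathbb E2^{\sum_cX_c}\le\exp(u)$, and Markov's inequality gives
$$\mathbb P\Big(\sum_cX_c\ge Cu\Big)\le\Big(\frac{\mathrm e}{9ks}\Big)^u .$$
There are at most $(ks)^u$ collections, and $\sum_{u\ge1}(\mathrm e/9)^u<1$. This proves the claim.

Fix partitions with this property. Summing over iterations and applying Lemma C.1 gives
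$$\frac b4\sqrt{\kappa-1}\,\ln\frac1\epsilon\le\sum_c\mathbb ER_{A_c}\le Cs\sum_h\bar R_h .$$
The theorem follows from $b\ge s^{1-1/k}/2$. ∎

### C.4. The Proof of Theorem 4.5

Use the partitions of Appendix C.2 with $k=2$. For each $j=1,\dots,\log_4s$, divide every coset into pieces of size $4^j$. Take all these pieces as the $A_c$, and give each piece of size $4^j$ the weight $2^j/s^2$. The pieces of that size have total weight $2^{-j}$, so
$$\sum_cw_c\sqrt{a^c(V)/\mu}=(\log_4s)\sqrt{(\kappa-1)/s}.$$
A nonempty batch with $\alpha=\sqrt{\alpha_{1,t}\alpha_{2,t}}$ has at most $\alpha^2s^2$ components. The total weight of the pieces it meets is at most
$$\sum_j\min\{2^{-j},2^j\alpha^2\}\le4\alpha,$$
as is seen by splitting the sum at $2^j=1/\alpha$. By Cauchy–Schwarz, the left side of (11) is at most $4\sqrt{\bar R_1\bar R_2}$. ∎

### C.5. Arbitrary Randomized Methods

The following argument uses the flat regions and random rotations of Woodworth & Srebro (2016).

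**Proposition C.2.** *Fix the data of Lemma C.1, an accuracy $\epsilon$, and finite bounds $Q,\rho$. For sufficiently large $d$, there is a random instance on $\mathbb R^d$ with the same convexity and smoothness bounds and the following property. Suppose a randomized method starts at zero, makes at most $Q$ gradient queries, keeps its queries and output in the ball of radius $\rho$, and finds an $\epsilon$-solution of every realization. Then (11) holds with $2\epsilon$ in place of $\epsilon$, with expectations also taken over the instance.*

*Proof.* Fix $\eta>0$. Keep only the first $p$ coordinates of each block, setting later ones to zero, and let $P$ be the total number of coordinates kept. Replace every squared difference $v^2$ by $(|v|-\delta)_+^2$. This preserves convexity and the smoothness bounds.

As $p\to\infty$, the truncated quadratic's minimizer converges to the original one. For fixed $p$, the replacement changes gradients uniformly by $\mathcal O(\delta)$. By strong convexity, we can choose $p$ and then $\delta$ so that the minimizer moves by at most $\eta$ and $\delta\sqrt P\le\eta$.

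Now replace $x_i^c$ by $\langle u_{c,i},x\rangle$, where the $u_{c,i}$ are uniformly random orthonormal vectors in $\mathbb R^d$. Keep the full norm in the term $\mu\sigma_e\|x\|^2/2$.

After $R$ iterations that meet $A_c$, call $u_{c,i}$ *hidden* if $i>R$. Consider an ideal oracle that omits the difference terms of block $c$ with index $i>R$. Its next answers involve at most one hidden vector of that block, namely $u_{c,R+1}$, and only if the batch meets $A_c$.

By induction, the method's seed and the revealed vectors determine its next queries. Given this information, each hidden vector is uniform on the unit sphere orthogonal to the revealed ones. Chebyshev's inequality and a union bound show that, except with probability
$$\frac{4(Q+1)P\rho^2}{\delta^2(d-P)},$$
every query and the output have inner product at most $\delta/2$ in absolute value with every vector hidden at that time.

On this event, the omitted terms have zero gradient, so the ideal and real executions agree. The distance from the output to the minimizer is then at least $\sqrt Y-2\eta$, where $Y=\sum_c\pi_c\exp(-2\tau_cR_{A_c})\le1$. Therefore
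$$\mathbb EY\le\big((1+\eta)\sqrt\epsilon+2\eta\big)^2+\frac{4(Q+1)P\rho^2}{\delta^2(d-P)}\le2\epsilon$$
for small $\eta$ and large $d$. Jensen's inequality finishes the proof as in (12). ∎

Appendices C.1–C.4 use the span restriction only through (11). All their lower bounds therefore extend to these methods, with $2\epsilon$ in place of $\epsilon$.
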